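# Online Linear Regression with Arbitrary Forgetting Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted Vovk-Azoury-Warmuth (VAW) forecaster gives weight $\gamma^n$ to an example of age $n$. We determine which other weights $k_n$ can be used. The VAW regret inequality holds if and only if the kernel $k_{|i-j|}/k_{\max(i,j)}$ is positive semidefinite, and this kernel then gives a sharp price for a moving comparator. A weight profile that violates the condition suffers linear regret however long its memory is, even against the zero vector in one dimension. This includes Gaussian weights and every finite window. All log-convex profiles are safe, and log-concave profiles are decided by a Fourier transform: for instance, $(1+ct)e^{-t}$ with $c\in[0,1]$ is safe exactly when $c\le 1/2$. Finally, among curves of equal total weight, the exponential uniquely minimizes the price of quadratic drift.

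## 1 Forgetting in Online Linear Regression

On round $t=1,\dots,T$, a learner sees features $x_t\in\mathbb R^d$, predicts $\hat y_t=\langle x_t,w_t\rangle$, and then sees the label $y_t$. With $\ell_t(w)=\frac12(y_t-\langle x_t,w\rangle)^2$, its dynamic regret against $\mathbf u=(u_1,\dots,u_T)$ is
$$R_T(\mathbf u)=\sum_{t=1}^T\big[\ell_t(w_t)-\ell_t(u_t)\big].$$
We write $R_T(u)$ for the static regret, where every $u_t$ equals $u$. The data are arbitrary.

To follow a moving comparator, the learner has to forget. Jacobsen and Cutkosky (2024) showed that it is enough to discount the statistics of the VAW forecaster exponentially. Practitioners also use sliding windows, tapered windows and power laws, and in statistical analyses the shape of the weights usually affects only constants. We ask *which ways of down-weighting the past preserve a regret guarantee, and whether any of them is better than discounting.*

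**Contributions.**

- We give a necessary and sufficient condition, called *admissibility*, for weights to preserve the VAW regret inequality. It does not depend on $d$. Admissible weights satisfy a sharp dynamic regret bound whose drift term does not involve the labels (Theorem 3.1).
- We prove a dichotomy for weight profiles. Admissible profiles have vanishing average regret, and under mild regularity they attain dynamic regret of order $\sqrt{dTC_T}$ for path length $C_T$. All other profiles have static regret $\Omega(T)$ (Theorem 3.4).
- We decide admissibility for all log-convex and all log-concave profiles (Theorem 4.1).
- We show that discounting is the unique optimal curve for quadratic drift (Theorem 5.1).

### 1.1 Related Works

The VAW forecaster is due to Vovk (2001) and Azoury and Warmuth (2001). Regret bounds for discounted least squares appear in Chernov and Zhdanov (2010), Yuan and Lamperski (2020) and Jacobsen and Cutkosky (2024). The last of these was rederived and extended by Xie et al. (2026), and carried to kernel regression by Rokhlin and Karapetyants (2026). These analyses rely on the old objective being multiplied by a scalar on each round. General weights have no such recursion.

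The closest negative results concern finitely many actions. Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that better-reply dynamics and mean-based algorithms, respectively, can have linear regret when run on a rectangular window. In the statistical setting, Brock and Nagler (2026) obtain fast rates for general weights, windows included, under mixing assumptions.

Moroshko et al. (2015) bound the regret of a different forecaster by the comparator's quadratic variation. Jacobsen et al. (2025) measure the comparator sequence in a reproducing kernel norm chosen by the designer; here the weights determine the kernel. Mixtures of restarted learners attain better worst-case path-length rates than the one in Theorem 3.4 (Baby and Wang, 2021; Zhang et al., 2025). Our subject is what a single weighted forecaster can guarantee.

### 1.2 Notations

We treat the regularizer as data from round $0$. Let $X_0=\sqrt\lambda I$ and $y_0=\mathbf 0$, and let $X_s=x_s^\top$ for $s\ge1$. Then $\ell_s(w)=\frac12\|y_s-X_sw\|^2$ for all $s\ge0$. Put $u_0=u_1$, $\delta_t=u_{t+1}-u_t$ and $|v|_t=\max_{0\le s\le t}\|X_sv\|$. The path length and quadratic variation of $\mathbf u$ are
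$$C_T=\sum_{t=1}^{T-1}|\delta_t|_t,\qquad Q_T=\sum_{t=1}^{T-1}|\delta_t|_t^2 .$$
We write $Y=\max_{t\ge1}|y_t|$, $\mathcal L_T=\log\big(1+\sum_t\|x_t\|^2/(\lambda d)\big)$ and $\|v\|_M^2=v^\top Mv$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. A kernel is positive semidefinite (PSD) if all its finite principal submatrices are.

## 2 The Weighted VAW Forecaster

A *forgetting curve* is a sequence $1=k_0\ge k_1\ge\dots>0$. Given $\lambda>0$ and hints $\tilde y_t$, the weighted VAW forecaster plays
$$w_t=\Sigma_t^{-1}\Big[\tilde y_tx_t+\sum_{s=1}^{t-1}k_{t-s}y_sx_s\Big],\qquad \Sigma_t=k_t\lambda I+\sum_{s=1}^tk_{t-s}x_sx_s^\top. \tag{1}$$
The choice $k_n=\gamma^n$ gives Algorithm 1 of Jacobsen and Cutkosky (2024). Let $h_t=\|x_t\|^2_{\Sigma_t^{-1}}$ be the leverage of round $t$. Let $\Delta_t=y_t-\tilde y_t$ and $\Delta=\max_t|\Delta_t|$. For $k_n\equiv1$, the classical analysis gives the *VAW inequality*
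$$R_T(u)\le\frac\lambda2\|u\|^2+\frac12\sum_{t=1}^Th_t\Delta_t^2. \tag{2}$$

One might expect any curve with a long memory to satisfy something close to (2), but the sliding window does not. With $x_t\equiv1$ and a long window of length $\eta$, the forecaster is essentially a moving average. On labels $y_t=\cos(\theta t/\eta)$, its frequency response tends to $H=(1-e^{-i\theta})/(i\theta)$. At $\theta=3\pi/2$ we have $|1-H|^2\approx1.51$, so its long-run loss is about 51% larger than that of always predicting zero.

Requiring $|1-H|\le1$ at all frequencies amounts to $\operatorname{Re}(1/H)\ge\frac12$, a positive-real condition of the kind familiar in system identification (Ljung, 1977). Section 4 shows that this condition is insufficient once the features vary.

## 3 Dynamic Regret via a Kernel

Suppose that one large example dominates $\Sigma_t$ and that the examples after it are small. Their losses are then nearly linear, and the forecaster acts on them like a gradient method. At time $j$ after the large example, the gradient from time $i<j$ has weight $k_{j-i}$, and the step size is proportional to $1/k_j$. This leads to the kernel
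$$G(i,j)=\frac{k_{|i-j|}}{k_{i\vee j}},\qquad i,j\ge0 .$$
We call $k$ **admissible** if $G$ is PSD. For a finite sequence $c=(c_0,\dots,c_n)$, define
$$\Psi(c)=\sup_{b\in\mathbb R^{n+1}}\big\{2\langle b,c\rangle-b^\top Gb\big\}-c_0^2 .$$
Since $G(0,j)=1$, we have $b^\top Gb=(\sum_ib_i)^2+\sum_{i,j\ge1}(G(i,j)-1)b_ib_j$. Using $\sum_ib_i$ as a free variable in place of $b_0$ shows that $G$ is PSD exactly when $G-1$ is, and that
$$\Psi(c)=\sup_b\Big\{2\sum_{i\ge1}b_i(c_i-c_0)-\sum_{i,j\ge1}(G(i,j)-1)b_ib_j\Big\}. \tag{3}$$
For admissible $k$, this is the squared norm of $c-c_0$ in the reproducing kernel space of $G-1$, possibly infinite. It vanishes on constant sequences. We extend $\Psi$ to sequences of vectors by summing over coordinates, and set
$$D_T(\mathbf u)=\sum_{s=0}^T\Psi(X_su_s,X_su_{s+1},\dots,X_su_T).$$
Each example is charged for the later movement of the comparator's prediction on it.

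Our main theorem shows that the situation with one dominant example decides the general case. The proof, in Appendix A.1, splits the forecaster's statistics into one part for each past example.

**Theorem 3.1.** *Fix $d\ge1$, $\lambda>0$ and a forgetting curve $k$.*

*(a) If $k$ is admissible, then for all data, hints and comparators,*
$$R_T(\mathbf u)\le\frac\lambda2\|u_1\|^2+\frac12\sum_{t=1}^Th_t\Delta_t^2+\frac12D_T(\mathbf u). \tag{4}$$
*In particular, (2) holds.*

*(b) If $k$ is not admissible, then (2) fails on some instance with zero hints and $u=0$.*

*(c) If $G$ is strictly positive definite, then for every $c$ there are instances along which $D_T(\mathbf u)\to\Psi(c)$ and the difference between the two sides of (4) tends to zero.*

### 3.1 Path-length Bounds via Linearity

Two further steps make (4) explicit. Admissibility limits how fast a curve can fall, which controls the leverages. Also, the forecaster's normalized residuals are linear in the labels, so we can treat each move of the comparator separately. For a summable curve, put
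$$\rho=\inf_n\frac{k_{n+1}}{k_n},\qquad \bar k_n=\sum_{j\ge n}k_j,\qquad \Lambda=(1-\rho)\sqrt{\bar k_0}\sum_{n\ge1}\sqrt{\bar k_n}.$$
The next two results are proved in Appendix A.2.

**Theorem 3.2.** *If $k$ is summable and admissible, then $\rho\ge k_1^2$ and*
$$R_T(\mathbf u)\le\frac\lambda2\|u_1\|^2+\frac{d\Delta^2}2\Big(\mathcal L_T+T\log\frac1\rho\Big)+\min\Big\{\frac12D_T(\mathbf u),\ \Lambda YC_T\Big\}.$$

**Corollary 3.3.** *For $\gamma\in(0,1)$, the curve $k_n=\gamma^n$ is admissible, and*
$$D_T(\mathbf u)=\frac\gamma{1-\gamma}\sum_{t=1}^{T-1}\|\delta_t\|^2_{\Sigma_t}\le\frac{\gamma}{(1-\gamma)^2}Q_T .$$
*Hence, with $\gamma=e^{-1/\eta}$,*
$$R_T(\mathbf u)\le\frac\lambda2\|u_1\|^2+\frac{d\Delta^2}2\mathcal L_T+\frac{dT\Delta^2}{2\eta}+\frac{\eta^2Q_T}2 .$$

This formula for $D_T$ agrees with the classical reading of discounted least squares as a Kalman filter (Ljung and Gunnarsson, 1990). For the best $\eta$, the last two terms are at most $(dT\Delta^2)^{2/3}Q_T^{1/3}$. If $\Delta=O(1)$ and the comparator moves at constant speed, this is $O(T^{1/3}(dC_T)^{2/3})$. The path-length form of the bound of Jacobsen and Cutkosky (2024) gives order $\sqrt{dTC_T}$ in the same case.

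*Remark.* Theorem 3.1 of Jacobsen and Cutkosky (2024) has $\sum_t\Delta_t^2$ where we have $T\Delta^2$. That stronger form is false. Take $d=\lambda=1$, $\gamma=0.9$, zero hints and $u=1$. Let $(x_t,y_t)=(1,1)$ on every hundredth round and $(0,0)$ otherwise. All predictions are below $10^{-4}$, so the regret after $100n$ rounds exceeds $0.49n$, while the stated bound is below $0.8+0.053n$. The cause is that the increments of $\log\det\Sigma_t$ in their Lemma G.2 can be negative. Their worst-case rate in $T$ is unaffected, and we do not use that lemma.

### 3.2 Linear Lower Bound

Theorem 3.1(b) leaves open that an inadmissible curve misses (2) only slightly. To measure the damage, we fix the shape of the curve and let its memory grow.

A *profile* is a nonincreasing integrable function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=\kappa(0+)=1$. At memory length $\eta$ it gives the weights $k_n=\kappa(n/\eta)$. Profiles may have jumps and zeros. We call $\kappa$ *admissible* if it is positive and
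$$G_\kappa(s,t)=\kappa(|s-t|)/\kappa(s\vee t)$$
is PSD on $[0,\infty)$. We call it *regular* if $1-\kappa(t)=O(t)$ near zero and $\int_0^\infty\sqrt{\bar\kappa}<\infty$, where $\bar\kappa(t)=\int_t^\infty\kappa$.

**Theorem 3.4.** *Let $\kappa$ be a profile and let $\lambda>0$.*

*(a) If $\kappa$ is admissible, then*
$$R_T(u)\le\frac\lambda2\|u\|^2+\frac{d\Delta^2}{2}\mathcal L_T+dT\Delta^2\log\frac1{\kappa(1/\eta)},$$
*and the last logarithm vanishes as $\eta\to\infty$. If $\kappa$ is also regular, then for $\eta\ge1$,*
$$R_T(\mathbf u)\le O_\kappa\Big(\lambda\|u_1\|^2+d\Delta^2\mathcal L_T+\frac{dT\Delta^2}\eta+\eta YC_T\Big).$$

*(b) If $\kappa$ is not admissible, there are $c_\kappa,L_\kappa>0$ with the following property. For all sufficiently large $\eta$ and all $T\ge L_\kappa\eta$, some sequence with $d=1$, $x_t\in[0,1]$ and $|y_t|\le1$ forces*
$$R_T(0)\ge c_\kappa T .$$
*This holds for all hints in $[-1,1]$. It also holds if $k_t\lambda$ in (1) is replaced by any $\lambda_t\in[0,\lambda]$, with $\hat y_t=0$ whenever $x_t=0$.*

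The proof is in Appendix A.3. With zero hints and $0<C_T\le dTY$, the choice $\eta=\sqrt{dTY/C_T}$ makes the last two terms in (a) of order $Y^{3/2}\sqrt{dTC_T}$. So every regular profile either matches the known path-length rate of discounting or has linear regret against a fixed comparator. In the second case, a longer memory does not help, and neither do perfect hints.

## 4 Recognizing Admissible Profiles

The following tests are proved in Appendix B.

**Theorem 4.1.** *Let $\kappa=e^{-g}$ be a positive profile.*

*(a) If $\kappa$ is admissible, then $g(s+t)\le g(s)+2g(t)$. In particular, if $g'(0)=a$ exists, then $\kappa(t)\ge e^{-2at}$.*

*(b) If $\kappa$ is log-convex, it is admissible.*

*(c) If $\kappa$ is log-concave, let $\beta=\lim_{t\to\infty}g(t)/t$. Then $\kappa$ is admissible if and only if $\beta<\infty$ and $\phi(r)=\kappa(|r|)e^{\beta|r|/2}$ is a positive definite function on $\mathbb R$.*

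Part (a) says that a safe profile never forgets at more than twice its initial rate. In particular, it cannot start flat.

| Profile | Admissible? |
|---|---|
| Any finite window, including a truncated exponential | No |
| $e^{-t^p}$, $p>0$ | Exactly when $p\le1$ |
| $(1+t)^{-p}$, $p>1$ | Yes |
| Integrable mixtures of exponentials | Yes |
| $(1+t^2)^{-p}$, $p>1/2$ | No |
| $(1+ct)e^{-t}$, $0\le c\le1$ | Exactly when $c\le1/2$ |

In the last row $\beta=1$, and the Fourier transform of $\phi$ is
$$\frac{(1+2c)/4+(1-2c)\omega^2}{(1/4+\omega^2)^2},$$
so Bochner's theorem gives the threshold. This family shows three further things.

First, the factor $2$ in (a) is sharp, because $c=1/2$ has $a=1/2$ and $\beta=1$.

Second, the frequency test of Section 2 is insufficient. Here $H(\omega)=\int_0^\infty\kappa(t)e^{-i\omega t}dt/\int_0^\infty\kappa$ satisfies
$$\frac1{H(\omega)}=(1+c)\Big(i\omega+1-c+\frac{c^2}{1+c+i\omega}\Big),$$
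whose real part has infimum $1-c^2$. For $1/2<c\le1/\sqrt2$, the profile passes the test and still has linear regret.

Third, admissibility goes beyond renewal theory. If $k_n$ is the probability of a renewal at time $n$, then $G$ is the pair correlation of the renewal process and is therefore PSD. Part (b) can also be deduced this way from classical results (Kaluza, 1928; Kingman, 1972). But renewal sequences satisfy $k_2\ge k_1^2$, which fails for all $0<c\le1/2$. For these curves, the weighted sum of past losses is not a nonnegative combination of earlier objectives, and yet (2) holds exactly.

## 5 The Optimal Forgetting Curve

Since many curves are safe, we can ask which is best. The two costs in (4) are leverage and drift. Let $\bar h(k)$ be the supremum of $\limsup_T\frac1T\sum_{t\le T}h_t$ over bounded feature sequences. Let $B(k)\in[0,\infty]$ be the least $B$ such that
$$R_T(\mathbf u)\le\frac\lambda2\|u_1\|^2+\frac12\sum_{t=1}^Th_t\Delta_t^2+\frac B2Q_T \tag{5}$$
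holds for all horizons, data, hints and comparators.

**Theorem 5.1.** *Fix $d$ and $\lambda$. Let $k$ be a forgetting curve of total weight $m=\sum_nk_n<\infty$, and let $\gamma=1-1/m$. Then*
$$B(k)\ge m(m-1),$$
*with equality if and only if $k_n=\gamma^n$ for all $n$. Moreover $\bar h(k)\ge d/(m+d-1)$, while the exponential curve has $\bar h=1-\gamma^d\le d/m$.*

The proof, in Appendix C, uses the maximum modulus principle. Replacing any other curve by the exponential of equal weight strictly lowers the price of drift. It does not raise the leverage rate when $d=1$, and raises it by a factor of at most $1+(d-1)/m$ in general.

## 6 Conclusion

One kernel determines whether a forgetting curve is safe for online least squares and what it pays for drift. Finite windows and Gaussian weights are unsafe, many other curves are safe, and discounting is the unique optimum for quadratic drift.

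Two questions remain. We have not determined the best constant $c_\kappa$ in the lower bound. We also do not know whether $YC_T$ in Theorem 3.4 can be replaced, for every regular admissible profile, by a loss-based variability like that of Jacobsen and Cutkosky (2024).

## A Proofs for Section 3 (Dynamic Regret via a Kernel)

### A.1 Proof of Theorem 3.1

Define
$$F_t=\sum_{s=0}^tk_{t-s}\ell_s,\qquad \theta_t=\sum_{s=0}^tk_{t-s}X_s^\top y_s,\qquad v_t=\Sigma_t^{-1}\theta_t=\arg\min F_t .$$
For $t\ge1$, let $F_t^-,\theta_t^-,\Sigma_t^-,v_t^-$ be the same objects with the term $s=t$ omitted. Note that $\Sigma_t^-\succ0$, so $h_t<1$. The *normalized residuals* are $e_0=0$ and
$$e_t=\sqrt{1-h_t}\,\big(y_t-\langle x_t,v_t^-\rangle\big).$$
In the next two lemmas we allow any $y_0\in\mathbb R^d$, with $w_t=\Sigma_t^{-1}(\tilde y_tx_t+\theta_t^-)$. The first lemma is the standard least-squares step.

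**Lemma A.1.** *For $t\ge1$, we have $\frac12e_t^2=\min F_t-\min F_t^-$ and $\ell_t(w_t)\le\frac12e_t^2+\frac12h_t\Delta_t^2$. Equality holds in the latter if $\tilde y_t=\langle x_t,v_t^-\rangle$.*

*Proof.* Let $r=y_t-\langle x_t,v_t^-\rangle$. Then
$$F_t(v_t^-+z)=\min F_t^-+\tfrac12r^2-r\langle x_t,z\rangle+\tfrac12\|z\|_{\Sigma_t}^2,$$
and minimizing over $z$ gives the first claim. Next, $\Sigma_tw_t=\Sigma_tv_t^-+(r-\Delta_t)x_t$, so $y_t-\hat y_t=(1-h_t)r+h_t\Delta_t$. Convexity of the square gives the inequality, with equality when $\Delta_t=r$. ∎

**Lemma A.2.** $\displaystyle\sum_{t=1}^Te_t^2\le2\sum_{t=0}^T\ell_t(u_t)+D_T(\mathbf u)$.

*Proof.* For each $s$, define $b_{s,s},\dots,b_{s,T}$ by the triangular system
$$\sum_{i=s}^tk_{t-i}\,b_{s,i}=k_{t-s}X_sv_t\qquad(s\le t\le T). \tag{6}$$
These are scalars for $s\ge1$ and vectors for $s=0$. Multiplying by $X_s^\top$ and summing over $s\le t$ gives
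$$\sum_{i\le t}k_{t-i}\sum_{s\le i}X_s^\top b_{s,i}=\Sigma_tv_t=\sum_{i\le t}k_{t-i}X_i^\top y_i .$$
Since $k_0=1$, induction on $t$ yields
$$\sum_{s\le t}X_s^\top b_{s,t}=X_t^\top y_t. \tag{7}$$

Fix $t\ge1$ and put $z_s=k_{t-s}X_sv_t-b_{s,t}$. Then $z_t=0$ by (6), and $\theta_t^-=\sum_{s<t}X_s^\top z_s$ by (7). Hence
$$\|\theta_t^-\|^2_{(\Sigma_t^-)^{-1}}=\sup_w\sum_{s<t}\Big[2\langle z_s,X_sw\rangle-k_{t-s}\|X_sw\|^2\Big]\le\sum_{s\le t}\frac{\|z_s\|^2}{k_{t-s}}.$$
The first claim of Lemma A.1 reads $\|y_t\|^2-e_t^2=\|v_t\|_{\Sigma_t}^2-\|\theta_t^-\|^2_{(\Sigma_t^-)^{-1}}$. Using $\|v_t\|^2_{\Sigma_t}=\sum_{s\le t}k_{t-s}\|X_sv_t\|^2$ and expanding $\|z_s\|^2$, we obtain
$$\|y_t\|^2-e_t^2\ge\sum_{s\le t}\Big[2\langle X_sv_t,b_{s,t}\rangle-\frac{\|b_{s,t}\|^2}{k_{t-s}}\Big].$$
This also holds at $t=0$, where $X_0v_0=b_{0,0}=y_0$.

By (6), $X_sv_t=\sum_{i=s}^tG(i-s,t-s)\,b_{s,i}$. Also $1/k_{t-s}=G(t-s,t-s)$. Summing the last display over $t$ therefore gives
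$$\sum_{t=0}^T\big(\|y_t\|^2-e_t^2\big)\ge\sum_{s=0}^T\Gamma_s,\qquad \Gamma_s=\sum_{i,t=s}^TG(i-s,t-s)\langle b_{s,i},b_{s,t}\rangle .$$
On the other hand, (7) gives
$$2\sum_{t=0}^T\ell_t(u_t)=\sum_{t=0}^T\|y_t\|^2-2\sum_{s=0}^T\sum_{t=s}^T\langle b_{s,t},X_su_t\rangle+\sum_{s=0}^T\|X_su_s\|^2 .$$
Combining the two displays,
$$\sum_te_t^2-2\sum_t\ell_t(u_t)\le\sum_{s=0}^T\Big[2\sum_{t=s}^T\langle b_{s,t},X_su_t\rangle-\Gamma_s-\|X_su_s\|^2\Big].$$
The $s$-th bracket is at most $\Psi(X_su_s,\dots,X_su_T)$ by the definition of $\Psi$. ∎

*Proof of Theorem 3.1.* Lemmas A.1 and A.2 give (4), because $\ell_0(u_0)=\frac\lambda2\|u_1\|^2$. For admissible $k$ and a fixed comparator, $D_T=0$ by (3). This proves (a).

For (b) and (c) we use only the first coordinate. Fix $b,c\in\mathbb R^{n+1}$ and a small $\varepsilon>0$. Take $T=n+1$, zero hints, and
$$(x_1,y_1)=(1/\varepsilon,\,b_0),\qquad (x_{1+i},y_{1+i})=(1,\,b_i/\varepsilon)\ \ (i\ge1),\qquad u_{1+i}=\varepsilon c_i\ \ (i\ge0).$$
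Then $\Sigma_{1+i}=k_i\varepsilon^{-2}+O(1)$. Hence $h_{1+i}\,y_{1+i}^2\to G(i,i)b_i^2$ as $\varepsilon\to0$, and
$$\hat y_{1+i}=\varepsilon\sum_{j<i}G(i,j)b_j+O(\varepsilon^3).$$
The regret on round $1$ is $b_0c_0-\frac12c_0^2$. For $i\ge1$, the regret on round $1+i$ tends to $b_ic_i-b_i\sum_{j<i}G(i,j)b_j$. Thus
$$R_T(\mathbf u)-\frac\lambda2u_1^2-\frac12\sum_th_ty_t^2\ \longrightarrow\ \frac12\big(2\langle b,c\rangle-b^\top Gb-c_0^2\big).$$
For (b), take $c=0$ and $b$ with $b^\top Gb<0$. For (c), take $b=G^{-1}c$, so that the limit is $\frac12\Psi(c)$. In this case $\Psi$ is a finite quadratic form. The term $s=1$ of $D_T$ equals $\Psi(c)$, and all other terms are $O(\varepsilon^2)$. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

*Leverages.* The principal minor of $G$ on the indices $n$ and $n+j$ is nonnegative, which says that
$$k_{n+j}\ge k_nk_j^2. \tag{8}$$
Thus $\rho\ge k_1^2$. Since $1-h_t=\det\Sigma_t^-/\det\Sigma_t$ and $\Sigma_t^-\succeq\rho\Sigma_{t-1}$,
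$$h_t\le-\log(1-h_t)\le d\log\frac1\rho+\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Summing and using $\det\Sigma_T\le(\operatorname{tr}\Sigma_T/d)^d$ gives $\sum_th_t\le d\mathcal L_T+dT\log(1/\rho)$. With (4), this proves the bound involving $D_T$.

*Path length.* Extend the data by zero features and zero labels after round $T$; the added residuals vanish. For fixed features, the residual sequence $e(z)$ is a linear function of the label sequence $z=(z_0,z_1,\dots)$. It has three properties.

1. $\|e(z)\|^2\le\sum_s\|z_s\|^2$, by Lemma A.2 with $\mathbf u=0$.
2. If $z_s=X_su$ for some $u$ and all $s\le t$, then $e_t(z)=0$.
3. $\sum_{t\le n}\rho^{n-t}e_t(z)^2\le\sum_{s\le n}k_{n-s}\|z_s\|^2$ for every $n$.

For the third, note that $F_t^-\ge\rho F_{t-1}$. Lemma A.1 then gives $\min F_t\ge\frac12e_t^2+\rho\min F_{t-1}$. Unroll this inequality and use $\min F_n\le F_n(0)$.

Let $c_s=X_su_s$ and $g^\tau_s=\mathbf 1\{s\le\tau\}X_s\delta_\tau$. Then $c_s=X_su_T-\sum_{\tau=1}^{T-1}g_s^\tau$. By property 2, $e(c)=-\sum_\tau e(g^\tau)$, and $e_t(g^\tau)=0$ for $t\le\tau$. By linearity and property 1,
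$$\|e(y)\|^2\le\|e(y-c)\|^2+2\langle e(y),e(c)\rangle\le2\sum_{t=0}^T\ell_t(u_t)+2\sum_\tau|\langle e(y),e(g^\tau)\rangle| .$$
Summability of $k$ gives $\rho<1$, so $1=(1-\rho)\sum_{n\ge t}\rho^{n-t}$. Inserting this identity, and then using Cauchy-Schwarz and property 3,
$$\begin{aligned}|\langle e(y),e(g^\tau)\rangle|&\le(1-\rho)\sum_{n>\tau}\sum_{t\le n}\rho^{n-t}|e_t(y)\,e_t(g^\tau)|\\&\le(1-\rho)\sum_{n>\tau}Y\sqrt{\bar k_0}\cdot|\delta_\tau|_\tau\sqrt{\bar k_{n-\tau}}=\Lambda Y|\delta_\tau|_\tau .\end{aligned}$$
Hence $\frac12\|e(y)\|^2\le\sum_{t=0}^T\ell_t(u_t)+\Lambda YC_T$. Lemma A.1 and the leverage bound complete the proof of Theorem 3.2. ∎

*Proof of Corollary 3.3.* Here $G(i,j)-1=\gamma^{-(i\wedge j)}-1=\sum_{n=1}^{i\wedge j}(1-\gamma)\gamma^{-n}$. In the variables $\sigma_n=\sum_{i\ge n}b_i$, the objective in (3) becomes
$$\sum_{n\ge1}\big[2\sigma_n(c_n-c_{n-1})-(1-\gamma)\gamma^{-n}\sigma_n^2\big].$$
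So the curve is admissible, and $\Psi(c)=\sum_{n\ge1}\frac{\gamma^n}{1-\gamma}(c_n-c_{n-1})^2$. Summing over $s$ gives
$$D_T=\frac\gamma{1-\gamma}\sum_{t=1}^{T-1}\sum_{s=0}^t\gamma^{t-s}\|X_s\delta_t\|^2,$$
which proves the first display. The second follows from Theorem 3.2 with $\rho=\gamma$, since $\gamma/(1-\gamma)^2=(2\sinh\frac1{2\eta})^{-2}\le\eta^2$. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** The curve $k_n=\kappa(n/\eta)$ is summable and admissible, and $\rho\ge\kappa(1/\eta)^2$. Theorem 3.2 gives the static bound.

Now let $\kappa$ be regular and $\eta\ge1$. Then $1-\rho\le\log(1/\rho)=O(1/\eta)$. By monotonicity, $\bar k_0\le1+\eta\bar\kappa(0)$ and $\bar k_n\le\eta\bar\kappa((n-1)/\eta)$ for $n\ge1$. Therefore
$$\sum_{n\ge1}\sqrt{\bar k_n}\le\sqrt\eta\Big(\sqrt{\bar\kappa(0)}+\eta\int_0^\infty\sqrt{\bar\kappa}\Big)=O(\eta^{3/2}).$$
So $\Lambda=O(\eta)$, and Theorem 3.2 gives the dynamic bound.

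**Part (b).** *Step 1: a finite witness.* Let $M(s,t)=\kappa(s\wedge t)\kappa(|s-t|)$. We claim that $M$ fails to be PSD on some set $0=\tau_0<\dots<\tau_J$ whose pairwise differences are all continuity points of $\kappa$. The principal minor of $M$ on $s<t$ equals $\kappa(s)[\kappa(t)-\kappa(s)\kappa(t-s)^2]$. There are three cases.

- Suppose $\kappa$ jumps at some $t_0>0$. Since $\kappa(0+)=1$, the minor is negative for all $s<t_0<t$ close enough to $t_0$. There are only countably many jumps, so we may choose $s$, $t$ and $t-s$ to be continuity points.
- Suppose $\kappa$ is continuous and has a first zero $t$. Then the minor is negative at $s=t/2$.
- Suppose $\kappa$ is continuous and positive. Then $M(s,t)=\kappa(s)G_\kappa(s,t)\kappa(t)$, and $G_\kappa$ is not PSD by hypothesis.

In each case, adjoining $\tau_0=0$ proves the claim.

Put $a_0=1$ and $a_1=\dots=a_J=\alpha\in(0,1]$, and define
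$$S_i=\sum_{j\le i}a_j\kappa(\tau_i-\tau_j)>0,\qquad A_{ij}=\frac{\kappa(|\tau_i-\tau_j|)}{S_{i\vee j}}.$$
As $\alpha\to0$, we have $S_iA_{ij}S_j\to M(\tau_i,\tau_j)$. So we can fix $\alpha$ and $b\in[-1,1]^{J+1}$ with $b^\top Ab=-\mu<0$.

*Step 2: the sequence.* Let $L$ be large, let $\varepsilon$ and $\zeta$ be small, and put $N=\lfloor\zeta\eta\rfloor$. Divide time into periods of $\lceil L\eta\rceil$ rounds. In each complete period, block $i\in\{0,\dots,J\}$ starts at offset $\lfloor\tau_i\eta\rfloor$ and consists of

- $N$ *anchor* rounds with $(x,y)=(\sqrt{a_i},0)$, followed by
- $N$ *probe* rounds with $(x,y)=(\varepsilon,b_i)$.

All other rounds have $x=y=0$. For small $\zeta$ and large $L$ and $\eta$, the blocks are disjoint and lie in the first half of their period.

Below, $o(1)$ denotes a term that can be made arbitrarily small by first choosing $1/L,\varepsilon,\zeta$ small, independently of $\lambda$, and then taking $\eta$ large. It is uniform over rounds, hints and the $\lambda_t$.

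*Step 3: the predictions.* Let $t$ be a probe round of block $i$, preceded in that block by $r$ probes. Its lags to the rounds of block $j\le i$ in the same period, divided by $\eta$, are within $2\zeta+1/\eta$ of $\tau_i-\tau_j$. By continuity, these rounds have weight $\kappa(\tau_i-\tau_j)+o(1)$.

Blocks from $p$ periods earlier are at lag at least $pL\eta/2$. So the blocks of all earlier periods have total weight at most
$$2N(J+1)\sum_{p\ge1}\kappa(pL/2)\le\frac{4N(J+1)}L\int_0^\infty\kappa=N\cdot o(1).$$
The probes of the current period add at most $(J+1)N\varepsilon^2$ to $\Sigma_t$, and the regularizer adds at most $\lambda$. Hence $\Sigma_t=N(S_i+o(1))$. Only probes have nonzero labels, so the bracket in (1) equals
$$\varepsilon N\Big(\sum_{j<i}\kappa(\tau_i-\tau_j)b_j+\frac rNb_i+o(1)\Big).$$
It follows that
$$\hat y_t=\varepsilon^2\Big(\sum_{j<i}A_{ij}b_j+\frac rNA_{ii}b_i+o(1)\Big).$$

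*Step 4: the regret.* On every round, $\ell_t(w_t)-\ell_t(0)=\frac12\hat y_t^2-y_t\hat y_t\ge-y_t\hat y_t$. The right side vanishes outside the probe rounds. Summing over $r=0,\dots,N-1$ and over $i$, each complete period contributes at least
$$-\varepsilon^2N\big(\tfrac12b^\top Ab+o(1)\big)\ge\tfrac14\varepsilon^2\mu N$$
for suitable fixed $L,\varepsilon,\zeta$ and all large $\eta$. For large $\eta$ and $T\ge2L\eta$, there are at least $T/(4L\eta)$ complete periods, and $N\ge\zeta\eta/2$. The claim follows with $L_\kappa=2L$ and $c_\kappa=\varepsilon^2\mu\zeta/(32L)$. ∎

## B Proofs for Section 4 (Recognizing Admissible Profiles)

We use the Schur product theorem: pointwise products of PSD kernels are PSD. In particular, the pointwise exponential of a PSD kernel is PSD.

**Part (a).** As in (8), the minor of $G_\kappa$ on $s$ and $s+t$ gives $\kappa(s+t)\ge\kappa(s)\kappa(t)^2$. Iterating, $g(t)\le2n\,g(t/n)$, and the right side tends to $2at$.

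**Part (b).** Here $g$ is concave and nondecreasing with $g(0)=0$, and $\log G_\kappa(s,t)=g(s\vee t)-g(|s-t|)$. A finite submatrix involves finitely many values of $g$. We may therefore replace $g$ by its piecewise linear interpolant, held constant after the last node. This interpolant is a nonnegative combination of functions $t\mapsto t\wedge r$. For each such function,
$$\big((s\vee t)\wedge r\big)-\big(|s-t|\wedge r\big)=\int_0^\infty\mathbf 1_{[s-r,s]}(z)\,\mathbf 1_{[t-r,t]}(z)\,dz,$$
which is a Gram kernel. So $\log G_\kappa$ is PSD, and hence so is $G_\kappa$.

**Part (c).** Here $g$ is convex, and its slopes increase to $\beta$. Suppose that $\beta<\infty$ and that $\phi$ is positive definite. The function $\psi(t)=e^{g(t)-\beta t}$ is positive and nonincreasing, so
$$G_\kappa(s,t)=\phi(t-s)\cdot e^{\beta s/2}e^{\beta t/2}\cdot\big(\psi(s)\wedge\psi(t)\big).$$
All three factors are PSD, so $\kappa$ is admissible.

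Conversely, let $\kappa$ be admissible. Part (a) gives $g(n)\le2ng(1)$, so $\beta<\infty$. For each $L\ge0$, the kernel $\sqrt{\kappa(s+L)\kappa(t+L)}\,G_\kappa(s+L,t+L)$ is PSD. For $s\le t$ it equals
$$\kappa(t-s)\,e^{[g(t+L)-g(s+L)]/2},$$
which tends to $\phi(t-s)$ as $L\to\infty$. Hence $\phi$ is positive definite. ∎

## C Proofs for Section 5 (The Optimal Forgetting Curve)

*Drift.* For $k_n=\gamma^n$, inequality (4) and Corollary 3.3 give (5) with $B=\gamma/(1-\gamma)^2=m(m-1)$.

Now let $k$ be any curve of total weight $m$ that satisfies (5) with some $B\le m(m-1)$. We show that $k_n=\gamma^n$ and $B=m(m-1)$. Work in the first coordinate, with $x_t\equiv\sqrt\lambda$ and hints $\tilde y_t=\langle x_t,v_t^-\rangle$. Write $c_t=\sqrt\lambda u_t$. By the equality case of Lemma A.1, inequality (5) becomes
$$\sum_{t=1}^Te_t^2\le c_1^2+\sum_{t=1}^T(y_t-c_t)^2+B\sum_{t=1}^{T-1}(c_{t+1}-c_t)^2. \tag{9}$$
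On these features,
$$1-h_t=1-\frac1{\sum_{n=0}^tk_n}\to\gamma,\qquad \langle x_t,v_t^-\rangle=\frac{\sum_{n=1}^{t-1}k_ny_{t-n}}{\sum_{n=1}^tk_n}.$$
Define $E(z)=1-\frac1{m-1}\sum_{n\ge1}k_nz^n$. This function is analytic in the open unit disc and continuous on its closure.

Take $y_t=\cos\omega t$ and $c_t=a\cos\omega t$, where $\omega\in(0,\pi)$ and $a\in\mathbb R$, and put $z=e^{-i\omega}$. Dividing (9) by $T/2$ and letting $T\to\infty$ gives
$$\gamma|E(z)|^2\le(1-a)^2+Ba^2|1-z|^2 .$$
We minimize over $a$ and use the identity $|1-rz|^2=(1-r)^2+r|1-z|^2$, which holds for $|z|=1$ and real $r$. The result is
$$\gamma|E(z)|^2\le\frac{B|1-z|^2}{1+B|1-z|^2}\le\frac{\gamma|1-z|^2}{|1-\gamma z|^2}. \tag{10}$$
By conjugation and continuity, $|E(z)(1-\gamma z)|\le|1-z|$ on the whole unit circle.

For $r\in(0,1)$, the same identity shows that $E(z)(1-\gamma z)/(1-rz)$ has modulus at most $r^{-1/2}$ on the circle, and hence in the disc. Letting $r\to1$, the analytic function $E(z)(1-\gamma z)/(1-z)$ has modulus at most $1$ in the open disc. It equals $1$ at the origin, so it is constant by the maximum modulus principle. Thus
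$$E(z)=\frac{1-z}{1-\gamma z}.$$
Comparing coefficients gives $k_n=(m-1)(1-\gamma)\gamma^{n-1}=\gamma^n$ for $n\ge1$. Both inequalities in (10) are then equalities, which forces $B=m(m-1)$.

*Leverage.* If the features cycle through the standard basis, then $h_t\to1/\sum_{n\ge0}k_{nd}$. By monotonicity, $\sum_{n\ge0}k_{nd}\le1+(m-1)/d$. This gives $\bar h(k)\ge d/(m+d-1)$.

For the exponential curve, the same limit equals $1-\gamma^d$. For the matching upper bound, note that
$$\prod_{t\le T}(1-h_t)=\gamma^{dT}\lambda^d/\det\Sigma_T,$$
and that $\det\Sigma_T$ is bounded when the features are. The AM-GM inequality then gives $\liminf_T\frac1T\sum_{t\le T}(1-h_t)\ge\gamma^d$. Finally, $1-\gamma^d\le d(1-\gamma)=d/m$. ∎
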